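# Exact Water Levels in Municipal Flood Mitigation: a Mixed-Integer Program Whose Only Integer Variables Are the Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**
Planning basins, ditches, and embankments against heavy rain requires a model that predicts the water levels for every selection of these actions. Boeckmann and Thielen gave a mixed-integer program (MIP) for this task and proved, under three assumptions, that its feasible solutions reproduce the water levels of a combinatorial flooding algorithm. Their MIP has several binary variables for each node and arc of the terrain graph. In this paper, we show that all of these can be avoided. For a fixed rain event and positive areas and flow ratios, we construct a MIP with one binary variable per action and no other integer variables. It is feasible exactly for the admissible selections, every feasible solution carries the exact water levels, and none of the three assumptions is needed. On graphs of bounded degree, its size is $O(N\log^3N)$, where $N$ is the size of the earlier MIP. The key step is a linear program that yields the water levels of a fixed terrain. The results are theoretical, and we report no computational experiments.

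**Keywords** Mixed-integer programming · Flood mitigation · Linear programming duality · Graph algorithms

## 1 Introduction

Heavy rain can flood buildings far away from any river, and municipalities respond by reshaping the terrain. The effects of such actions interact, since an embankment that protects one street may send the water into another. An optimization model must therefore describe the flood for all selections of actions at once.

Time-indexed MIPs for placing embankments are studied in [3]. The closest work to ours is that of Boeckmann and Thielen [1] (see also [2]), whose MIP describes the final water levels without a time index and has been used in practice.

For a fixed terrain, the filling and spilling of depressions is well studied in computational geometry [4, 5]. When water is split among several downhill edges, the flooded region of a triangulated terrain with $n$ vertices can be found in time $O(n\log n)$ [6], and flow rates over time are computed in [7]. The top-down sweeps through the hierarchy of depressions in [6, 7] are the nearest precursors of the recursion behind our linear program. These papers do not consider formulations for a variable terrain.

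A general way to avoid auxiliary integer variables is to simulate a Boolean circuit or an algorithm by linear inequalities [8, 9]. Applied to a polynomial-time flooding algorithm, this gives a formulation of polynomial size. However, a simulation that produces the exact water levels digit by digit can need quadratic size. To see this, take a descending path with a deep pit attached to each node, and let all areas, flow ratios, and rain volumes be one. Then the $i$-th pit, unless it is the last, has water level $2-2^{-i}$.

We use several known techniques. Polyhedra with a least element go back to [10], and a related modeling idea has recently been applied to wind farms [11]. Replacing an inner linear program by its primal and dual conditions is standard in bilevel optimization [12], as is the linearization of products with binary variables [13]. Sorting networks were used for compact formulations in [14]. Our computation of the hierarchy of depressions follows the divide-and-conquer approach to elimination trees in [15].

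### 1.1 The Validity Theorem of Boeckmann and Thielen

Theorem 1 of [1] states that every feasible solution of their MIP has the water levels that their Algorithm 6 computes for the selected actions. It assumes that

1. the terrain graph is connected,
2. the highest node is flooded neither in the MIP solution nor by the algorithm, and
3. the heights are pairwise distinct after the actions have been taken.

The theorem does not assert that a feasible solution exists. Moreover, the third assumption cannot simply be dropped for their MIP: its Constraints (16), (22), and (47.1) exclude two adjacent dry nodes of equal height.

The instances in [1] have about 20 actions but several thousand nodes, and the binary variables that indicate flooded nodes are identified there as the main bottleneck.

### 1.2 Our Contribution

We prove a validity theorem for a MIP whose only integer variables select the actions. The theorem needs none of the three assumptions, allows non-uniform rain, and includes the existence of a solution for each admissible selection. The number of integer variables is the smallest possible when all selections are admissible. The price is a polylogarithmic factor in the size. Table 1 summarizes the comparison.

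**Table 1** Comparison with [1] for a terrain graph $(V,E)$, buildings $B$, and actions $\mathcal A$. The parameter $N$ is defined in Section 2

| | [1] | This paper |
|---|---|---|
| Integer variables | $\lvert\mathcal A\rvert+\Omega(\lvert V\rvert+\lvert E\rvert+\lvert B\rvert)$ | $\lvert\mathcal A\rvert$ |
| Size | $\Theta(N)$ for bounded degree | $O(N\log^3N)$ |
| Assumptions 1–3 | Used | Not needed |
| Strict inequalities | Yes | No |
| Existence of solutions | Not part of the theorem | Proved |

To the best of our knowledge, two ingredients are new. First, the water levels of a fixed terrain are a linear function of the least solution of a linear system, even when whole groups of depressions are submerged. Second, the dual solutions of this system are polynomially bounded and can replace the binary variables for flooded nodes and hazard classes. Boolean simulation is then needed only for the combinatorial structure of the terrain. No water volume is ever expanded into digits.

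## 2 Problem Description and Input Data

In this section, we restate the graph-based problem of [1]. All data are rational.

**Terrain** The terrain is a simple undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$. Each node $v$ has an original height, an *area* $a_v>0$, and a *rain volume* $q_v\ge0$. Each edge $r$ has a *ratio* $\rho_r>0$, which applies in both directions. In [1], $q_v$ is proportional to $a_v$, and positive ratios are implicit because the constraints divide by them. We write $a(S)$ and $q(S)$ for sums over $S\subseteq V$ and set $Q:=q(V)$.

**Actions** Let $\mathcal A_v\subseteq\mathcal A$ be the set of actions located on $v$. A *plan* $D\subseteq\mathcal A$ determines heights $h_v$ as follows. If $D$ contains basins or ditches on $v$, then $v$ is lowered by the largest of their depths. Otherwise, $v$ is raised by the largest height of an embankment of $D$ on $v$, if there is one.

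A plan is *admissible* if it respects the budget, uses no black property, and respects the given bounds on the number of used red properties and of used yellow or red properties. The colors express the owners' willingness to cooperate.

We call $u$ *lower* than $v$ if $(h_u,u)$ is lexicographically smaller than $(h_v,v)$. Each edge $r$ becomes an arc from its higher end $\alpha(r)$ to its lower end $\omega(r)$. As usual, $\delta^+$ and $\delta^-$ denote the outgoing and incoming arcs of a node or node set.

**Water Levels** Algorithm 6 of [1] simulates the following process during the time interval $[0,1]$. Initially, each node represents only itself.

1. Node $v$ receives rain at rate $q_v$. A node with outgoing arcs forwards all water it receives, split in proportion to the ratios. A node without outgoing arcs, called a *leaf*, stores the water. The *surface* of a node is its height plus its stored volume divided by its current area.
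2. The *lowest parent* of a leaf $u$ is the lowest start node $v$ of an arc into $u$. When the surface of $u$ reaches $h_v$, the node $u$ is *joined* into $v$. This means that $u$ is removed and $v$ takes over its area, its rain, and the nodes it represents. Arcs from $v$ to $u$ are deleted, and the other arcs into $u$ are redirected to $v$. The volume stored so far remains recorded at $u$.
3. At time 1, the *water level* $w^D_v$ is the surface of the representative of $v$ minus $h_v$.

A leaf without a parent is never joined, and simultaneous joins are performed in any order. Proposition 1 shows that this order does not matter.

**Damage** Each building $\beta\in B$ occupies a set $V_\beta\subseteq V$. Given thresholds $0=\tau_0<\tau_1<\tau_2<\tau_3$, its *hazard class* is the number of indices $k$ such that $w^D_v>\tau_k$ for some $v\in V_\beta$. Class $k$ causes damage $\mathrm{dam}_{\beta,k}$, where $0=\mathrm{dam}_{\beta,0}\le\dots\le\mathrm{dam}_{\beta,4}$. The goal is to find an admissible plan of minimum total damage.

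**Size Parameters** The *size* of a linear system is its total number of variables, constraints, and nonzero coefficients. We set
$$N:=N_0+\sum_{v\in V}(\deg v+1)(\deg v+|\mathcal A_v|+1),$$
where $N_0$ counts the actions, buildings, and properties, the building–node incidences, and the action–property incidences. We assume $N\ge2$. The MIP of [1] has constraints for all pairs of arcs at a node, so its size is $\Theta(N)$ if the degrees or the numbers $|\mathcal A_v|$ are bounded.

Finally, $\Gamma\ge2$ is the smallest integer that bounds the absolute values of all input numbers and the reciprocals of all areas and ratios. In particular, $|h_v|\le2\Gamma$.

## 3 Mathematical Modeling

We first present a linear program for a fixed plan (Section 3.1). We then derive the MIP and state the main theorem (Section 3.2). The proofs of validity are given in the appendices.

### 3.1 Graph-Based Model

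#### 3.1.1 The Forest of Pre-sinks

Following [1], the *pre-sink* $S_v$ is the component of $v$ in the subgraph induced by $v$ and all lower nodes. Let $p(v)$ be the lowest node outside $S_v$ that is adjacent to $S_v$. If there is no such node, we call $v$ a *root*. The *follow-up nodes* of $v$ form the set $F(v):=\{c:p(c)=v\}$. Every node counts as its own ancestor and descendant.

**Observation 1** The sets $S_c$ with $c\in F(v)$ are the components of $S_v\setminus\{v\}$. Hence, $p$ defines a forest in which $S_v$ is the set of descendants of $v$.

*Proof* The components of $S_v\setminus\{v\}$ are those components of the subgraph of nodes lower than $v$ that are adjacent to $v$. Such a component equals $S_c$ for its highest node $c$, and its lowest outside neighbor is $v$. Conversely, if $p(c)=v$, then $S_c$ is connected, lies below $v$, is adjacent to $v$, and has no outside neighbor lower than $v$. So it is such a component. The second claim follows by induction. □

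For an arc $r$, let $c(r)$ be the follow-up node of $\alpha(r)$ whose pre-sink contains $\omega(r)$. Every non-root $c$ occurs in this way, so
$$\sigma_c:=\sum_{r:\,c(r)=c}\rho_r>0.$$
We define
$$\mathrm{vol}_v(\ell):=\sum_{u\in S_v}a_u(\ell-h_u),\qquad \mathrm{thr}_v:=\mathrm{vol}_v(h_v),\qquad \mathrm{cap}_v:=\mathrm{vol}_v(h_{p(v)}).$$
For a root, we set $h_{p(v)}:=\bar h:=(Q+3)\Gamma+1$, which gives $\mathrm{cap}_v>Q$. Note that $0\le\mathrm{thr}_v\le\mathrm{cap}_v$ and $\mathrm{thr}_v=\sum_{c\in F(v)}\mathrm{cap}_c$.

#### 3.1.2 A Linear Program for the Water Levels

Each non-root $c$ gets a variable $\lambda_c$, and arc $r$ is assigned the flow $\rho_r\lambda_{c(r)}$. The inflows into $v$, into $S_v$, and into $S_c$ from sources other than $p(c)$ are then
$$g_v:=q_v+\sum_{r\in\delta^-(v)}\rho_r\lambda_{c(r)},\qquad I_v:=q(S_v)+\sum_{r\in\delta^-(S_v)}\rho_r\lambda_{c(r)},\qquad P_c:=I_c-\sigma_c\lambda_c .$$
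Observation 1 gives
$$I_v=g_v+\sum_{c\in F(v)}P_c. \tag{1}$$
If $r$ enters $S_v$, then $c(r)$ is an ancestor of $v$. Thus, all terms in (1) are affine functions with nonnegative coefficients of the variables of the ancestors of $v$.

A *mark* is a pair $m=(u,\ell)$ of a node and a level $\ell\ge h_u$. We use the following marks for each $v\in V$:

- The marks $(v,h_v)$ and $(v,h_{p(v)})$.
- For $k\in\{0,\dots,3\}$, the mark $m(v,k):=(u,\ell)$, where $\ell=h_v+\tau_k$ and $u$ is the highest node in the component of $v$ among the nodes of height at most $\ell$. This component is $S_u$, so $h_u\le\ell<h_{p(u)}$.

Marks that coincide are kept as separate copies. The linear program (LP) has nonnegative variables $\lambda_c$, $b_{cd}$, and $e_m$. It minimizes the sum of all variables subject to
$$\sum_{d\in F(v)}\sigma_d\lambda_c\ \ge\ g_v+\sum_{d\in F(v)\setminus\{c\}}b_{cd}\qquad\forall v\in V,\ c\in F(v), \tag{2}$$
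$$b_{cd}\ \ge\ P_d+\sigma_d\lambda_c-\mathrm{cap}_d\qquad\forall v\in V,\ c,d\in F(v),\ c\ne d, \tag{3}$$
$$e_m\ \ge\ I_u-\mathrm{vol}_u(\ell)\qquad\text{for all marks }m=(u,\ell). \tag{4}$$
We write $e_v$ and $o_v$ for the variables of the marks $(v,h_v)$ and $(v,h_{p(v)})$, respectively.

Intuitively, $\lambda_c$ is the flow per unit of ratio that $v$ would send out if $S_c$ had unlimited capacity, and $b_{cd}$ is the overflow of $S_d$ in that scenario. Using a separate scenario for each $c$ keeps the LP feasible when all follow-up pre-sinks overflow. The resulting flows need not conserve water, but they determine the correct levels.

**Proposition 1** *For every plan $D$, the LP has a unique optimal solution, and this solution satisfies*
$$w^D_v=\sum_{u\text{ ancestor of }v}\frac{e_u-o_u}{a(S_u)}\qquad\forall v\in V .$$

### 3.2 Mixed-Integer Programming Formulation

Write the LP as $\min\{\mathbf 1^\top\theta: M\theta\ge f,\ \theta\ge0\}$. We pad it with zero rows and columns so that its dimensions do not depend on the plan (see Appendix 2.3).

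**Variables** The binary variable $x_j$ indicates whether action $j\in\mathcal A$ is taken. All other variables are continuous. They include the primal vector $\theta$, the dual vector $y$, the water levels $w_v$, and hazard variables $\zeta_{\beta,k}$. The entry of $y$ that belongs to Constraint (4) for mark $m$ is denoted by $z_m$, and by $z_v$ for the mark $(v,h_v)$.

**Objective Function** We minimize
$$\sum_{\beta\in B}\sum_{k=0}^3(\mathrm{dam}_{\beta,k+1}-\mathrm{dam}_{\beta,k})\,\zeta_{\beta,k}.$$

**Optimality of the Flows**
$$\theta\ge0,\quad y\ge0,\quad M\theta\ge f,\quad M^\top y\le\mathbf 1,\quad \mathbf 1^\top\theta\le f^\top y. \tag{5}$$

**Water Levels at Nodes**
$$w\ge0,\qquad \sum_{v\in V}a_vw_v=Q, \tag{6}$$
$$\sum_{u\in S_v}a_uw_u\ge I_v-o_v\qquad\forall v\in V, \tag{7}$$
$$|h_c+w_c-h_v-w_v|\le4\Gamma(1-z_v)\qquad\forall v\in V,\ c\in F(v). \tag{8}$$

**Hazard Classes**
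$$\zeta_{\beta,k}\ge0,\qquad\zeta_{\beta,k}\ge z_{m(v,k)}\quad\forall v\in V_\beta,\qquad\text{for all }\beta\in B,\ k\in\{0,\dots,3\}. \tag{9}$$

**Budget and Cooperation** The budget constraint is linear in $x$. Each property gets a variable in $[0,1]$ that is at least $x_j$ for every action $j$ on it. These variables are zero for black properties, and their sums obey the two given bounds. These constraints can be satisfied exactly for the admissible plans.

The coefficients in (5), (7), and (8) depend on the plan, because actions change the heights and the forest. The next proposition removes this dependence.

**Proposition 2** *Given an integer $K_0\ge1$, one can construct in polynomial time a linear system in $x,\theta,y,w$ and further continuous variables that has size $O(N\log^3N)$ and coefficients of absolute value at most $K_0(N\Gamma)^{O(1)}$, such that the following holds for every binary $x$:*

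1. *Every solution of the system satisfies (5)–(8) for the plan given by $x$.*
2. *Every solution of (5)–(8) for this plan whose entries are at most $K_0$ extends to a solution of the system.*

Our MIP consists of this system for a suitable $K_0=(N\Gamma)^{O(1)}$, the objective function, Constraints (9), and the budget and cooperation constraints.

**Theorem 1** *Let an instance as in Section 2 be given, with fixed rain volumes, positive areas and ratios, and damage that is nondecreasing in the hazard class. The MIP can be constructed in polynomial time. It has size $O(N\log^3N)$, coefficients of absolute value at most $(N\Gamma)^{O(1)}$, and no strict inequalities. Its only integer variables are the $|\mathcal A|$ binary action variables. For every plan $D$, the following holds:*

*(a) There is a feasible solution that takes exactly the actions in $D$ if and only if $D$ is admissible.*

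*(b) Every such solution satisfies $w_v=w^D_v$ for all $v\in V$.*

*(c) If $D$ is admissible, the minimum objective value of these solutions is the total damage under $D$.*

*Moreover, if all plans are admissible, every MIP whose feasible set projects onto their incidence vectors has at least $|\mathcal A|$ integer variables.*

## 4 Conclusion

In the model of [1], neither the water levels nor the hazard classes require integer variables. Once the actions are fixed, linear constraints of size $O(N\log^3N)$ determine the exact levels and, after minimization, the exact damage.

We do not claim that this MIP is solved faster in practice. The sorting networks behind the size bound have large constants, although Batcher's simple networks [18] already give size $O(N\log^4N)$. The duality constraint in (5) may also be sensitive to solver tolerances. Two natural questions remain: whether size $O(N)$ is possible with only the action variables being integer, and whether the LP is useful within a decomposition method.

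## Appendix 1. Proof of Validity of the Linear Program

Throughout this appendix, the plan is fixed, and $t^+:=\max\{t,0\}$.

### Appendix 1.1. Characterization of the Optimal Solution

**Lemma 1** *For any family of marks, the LP has a componentwise least feasible solution, which is therefore its unique optimal solution. In this solution, $e_m=(I_u-\mathrm{vol}_u(\ell))^+$ for each mark $m=(u,\ell)$. For $c\in F(v)$, the value $\lambda_c$ is the unique solution $t$ of*
$$\Phi_c(t):=P_c+\sigma_ct+\sum_{d\in F(v)\setminus\{c\}}\min\{\mathrm{cap}_d,\,P_d+\sigma_dt\}=I_v. \tag{10}$$
*In particular, $\lambda$ does not depend on the marks.*

*Proof* For given $\lambda$, the least possible values of $b$ and $e$ are the positive parts of the right-hand sides of (3) and (4). They are nondecreasing in $\lambda$. Substituting them into (2) gives
$$\sum_{d\in F(v)}\sigma_d\lambda_c-\sum_{d\in F(v)\setminus\{c\}}(P_d+\sigma_d\lambda_c-\mathrm{cap}_d)^+\ \ge\ g_v. \tag{11}$$
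By (1), this is the inequality $\Phi_c(\lambda_c)\ge I_v$.

Fix nonnegative values for the variables of the ancestors of $v$. Then $\Phi_c$ is continuous, strictly increasing, and unbounded, and $\Phi_c(0)\le I_v$. Hence, (10) has a unique solution $t$, this solution is nonnegative, and (11) is equivalent to $\lambda_c\ge t$. The form (11) shows that $t$ is nondecreasing in $g_v$ and in each $P_d$, and thus in the variables of the ancestors.

Define $\lambda^*$ by (10), from the roots downwards. It is feasible, and induction in the same order shows that $\lambda\ge\lambda^*$ for every feasible $\lambda$. □

From now on, $\lambda,I,P,e,o$ refer to the optimal solution.

**Lemma 2** *Let $v\in V$.*

*(a) It holds that $I_v\le Q$.*

*(b) Every proper descendant $u$ of $v$ satisfies $I_u-\mathrm{cap}_u\ge I_v-\mathrm{thr}_v$.*

*(c) Let $c\in F(v)$, and let $\mu\ge0$ satisfy $\sum_{d\in F(v)}\min\{\mathrm{cap}_d,P_d+\sigma_d\mu\}=I_v$. If $P_c+\sigma_c\mu\le\mathrm{cap}_c$, then $\lambda_c=\mu$. If $P_c+\sigma_c\mu\ge\mathrm{cap}_c$, then $I_c\ge\mathrm{cap}_c$.*

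*Proof* For $c\in F(v)$, Equation (10) reads
$$I_c=I_v-\sum_{d\in F(v)\setminus\{c\}}\min\{\mathrm{cap}_d,P_d+\sigma_d\lambda_c\}. \tag{12}$$
The sum lies between $0$ and $\mathrm{thr}_v-\mathrm{cap}_c$. The lower bound gives $I_c\le I_v$, which proves (a) because $I_v=q(S_v)$ for a root. The upper bound gives (b) for $u=c$. The general case of (b) follows by induction, since $\mathrm{thr}_c\le\mathrm{cap}_c$.

In the first case of (c), we have $\Phi_c(\mu)=I_v$, so $\lambda_c=\mu$. In the second case, $\Phi_c(\mu)\ge I_v$, so $\lambda_c\le\mu$. The sum in (12) is then at most $I_v-\mathrm{cap}_c$. □

### Appendix 1.2. Characterization of the Stored Volumes

We now consider any run of the process from Section 2. Let $U$ be the set of nodes that have not yet been removed.

**Lemma 3** *The following holds at all times:*

*(a) The set $U$ contains the roots and is closed under taking ancestors. Each node is represented by its lowest ancestor in $U$.*

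*(b) An original arc $r$ is present if and only if $c(r)\in U$. It then leads from $\alpha(r)$ to the representative of $\omega(r)$.*

*(c) A node $v\in U$ is a leaf if and only if $F(v)\cap U=\emptyset$. It then represents exactly $S_v$. Its lowest parent is $p(v)$, and it has no parent if it is a root.*

*Proof* Statements (a) and (b) hold initially. We show that they imply (c). By (b), $v$ has an outgoing arc exactly if $F(v)\cap U\ne\emptyset$. If it has none, then by (a) no proper descendant of $v$ lies in $U$, so $v$ represents $S_v$. By (b), its incoming arcs are then the original arcs in $\delta^-(S_v)$. This proves (c).

Joining a leaf $v$ into $p(v)$ deletes exactly the arcs with $c(r)=v$ and therefore preserves (a) and (b). □

Let $s_v$ be the final volume stored at $v$, and let $X_v:=\sum_{u\in S_v}s_u$. Lemma 3 has two consequences.

First, a non-root $v$ stores at most $a(S_v)(h_{p(v)}-h_v)=\mathrm{cap}_v-\mathrm{thr}_v$, with equality if it is removed. Summing over descendants gives $X_v\le\mathrm{cap}_v$, again with equality if $v$ is removed. For a root, $X_v\le Q<\mathrm{cap}_v$.

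Second, as long as $v\in U$, no water leaves $S_v$. The volume stored in $S_v$ then equals the rain that has fallen on $S_v$ plus the flow carried so far by the original arcs in $\delta^-(S_v)$.

**Lemma 4** *For all $v\in V$, it holds that $X_v=\min\{I_v,\mathrm{cap}_v\}=I_v-o_v$ and $s_v=e_v-o_v$.*

*Proof* Let $U$ be the final set of remaining nodes. We prove the following for $v\in U$, from the roots downwards:

(i) Each arc $r\in\delta^-(S_v)$ carries the total flow $\rho_r\lambda_{c(r)}$. Hence, $X_v=I_v$.

(ii) Each $c\in F(v)\setminus U$ satisfies $I_c\ge\mathrm{cap}_c$.

Statement (i) is trivial for roots. Assume that it holds for $v$. We prove (ii) for $v$ and (i) for the nodes in $F(v)\cap U$.

*Case 1: $v$ is a leaf at the end.* Then $F(v)\cap U=\emptyset$ and $I_v=X_v=\mathrm{thr}_v+s_v$. Lemma 2(b) gives (ii).

*Case 2: $v$ is not a leaf at the end.* Then it has never been one, so $s_v=0$. At each time, the flow rates on its present outgoing arcs are a common multiple of their ratios. Let $\mu$ be the integral of this multiple over $[0,1]$.

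For $c\in F(v)\cap U$, each arc $r$ with $c(r)=c$ is always present and carries $\rho_r\mu$. By (i) for $v$, we get $X_c=P_c+\sigma_c\mu\le\mathrm{cap}_c$. For $c\in F(v)\setminus U$, the pre-sink $S_c$ had received at most $P_c+\sigma_c\mu$ when $c$ was removed. So $X_c=\mathrm{cap}_c\le P_c+\sigma_c\mu$. Consequently,
$$I_v=X_v=\sum_{c\in F(v)}\min\{\mathrm{cap}_c,P_c+\sigma_c\mu\}.$$
Lemma 2(c) now gives (ii). It also gives $\lambda_c=\mu$ for $c\in F(v)\cap U$, which proves (i) for these nodes.

It remains to deduce the lemma. In Case 1, we have $\mathrm{thr}_v\le I_v=X_v\le\mathrm{cap}_v$ and $s_v=I_v-\mathrm{thr}_v$. In Case 2, we have $I_v=X_v\le\mathrm{thr}_v$ and $s_v=0$. For a removed node $v$, statement (ii) and Lemma 2(b) give $I_v\ge\mathrm{cap}_v=X_v$, and $s_v=\mathrm{cap}_v-\mathrm{thr}_v$. In all three cases, the claim follows from $e_v=(I_v-\mathrm{thr}_v)^+$ and $o_v=(I_v-\mathrm{cap}_v)^+$. □

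*Proof of Proposition 1* Uniqueness is part of Lemma 1. Let $\hat v$ be the final representative of $v$, and consider the sum of $s_u/a(S_u)$ over the ancestors $u$ of $v$. The removed ancestors contribute $h_{\hat v}-h_v$ in total. The node $\hat v$ contributes its surface minus $h_{\hat v}$. Higher ancestors have never been leaves and contribute nothing. So the sum equals $w^D_v$, and Lemma 4 completes the proof. □

**Corollary 1** *Let $m(v,k)=(u,\ell)$. Then $w^D_v>\tau_k$ if and only if $I_u>\mathrm{vol}_u(\ell)$.*

*Proof* Note that $\mathrm{thr}_u\le\mathrm{vol}_u(\ell)<\mathrm{cap}_u$. In the sum of Proposition 1, the proper descendants of $u$ contribute at most $h_u-h_v$. By Lemma 2(b), equality holds if $I_u\ge\mathrm{thr}_u$.

If $I_u>\mathrm{vol}_u(\ell)$, then $u$ contributes more than $\ell-h_u$, so $w^D_v>\ell-h_v=\tau_k$. Otherwise, $u$ contributes at most $\ell-h_u$, and $I_u<\mathrm{cap}_u$. By Lemma 2(b), every proper ancestor $u'$ of $u$ then has $I_{u'}<\mathrm{thr}_{u'}$ and contributes nothing. □

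## Appendix 2. Linearization of the Constraints

We build the system of Proposition 2 in blocks, using one constant $K\ge1$. A continuous variable is a *signal* if, for each binary $x$, the constraints force it to a value in $\{0,1\}$ that depends only on $x$. The variables $x_j$ also count as signals.

For a signal $\xi$ and a real variable $t$, the constraints
$$|t'|\le K\xi,\qquad |t-t'|\le K(1-\xi) \tag{13}$$
force $t'=\xi t$. They can be satisfied whenever $|t|\le K$. In particular, products and complements of signals are signals, so a Boolean circuit can be expressed by a system of proportional size [8]. Every block below forces its stated relation for any $K\ge1$. The value of $K$ matters only for feasibility.

### Appendix 2.1. Grouping and Connected Components

We use the theorem of Ajtai, Komlós, and Szemerédi [17] that a sorting network for $n'$ inputs with $O(n'\log n')$ comparators exists and can be constructed in polynomial time.

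**Lemma 5** *Consider $O(N)$ items, each with a key consisting of $O(\log N)$ signals. After adding a system of size $O(N\log^2N)$, each of the following conditions on a real vector $t$ indexed by the items can be imposed with size $O(N\log N)$:*

*(Eq) Items with equal keys have equal entries.*

*(Sum) For each key, the entries of the items with this key sum to zero.*

*The constraints can be satisfied if the condition holds and $K\ge\|t\|_1$.*

*Proof* Sort the keys with a sorting network, using $O(\log N)$ gates per comparator. This provides a signal for each comparator that tells whether it swaps. We also compute a signal $\xi_i$ for each position $i$ that tells whether the next position has the same key, with $\xi_i=0$ for the last position.

A conditional swap of two real numbers needs one product (13). Hence, $t$ can be passed through the network with size $O(N\log N)$. Let $\tilde t$ be the result. Condition (Eq) says that $\xi_i(\tilde t_i-\tilde t_{i+1})=0$ for all consecutive positions. With prefix sums $T_0=0$ and $T_i=T_{i-1}+\tilde t_i$, Condition (Sum) says that $(1-\xi_i)T_i=0$ for all $i$. Both are expressed by (13). □

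**Lemma 6** *In the setting of Lemma 5, let some disjoint pairs of items be fixed, each with a signal that tells whether the pair is linked. Call two items adjacent if they have equal keys or form a linked pair. A system of size $O(N\log^2N)$ provides, for every item, the largest key in its connected component as signals. It is feasible if $K$ is at least a fixed polynomial in $N$.*

*Proof* Let $n'$ be the number of items. We first compute the disjunction of given signals $\chi_i$ over each component. Introduce variables $t_i,\psi_i,\phi_i$ with
$$\chi_i\le t_i\le1,\qquad0\le\psi_i\le n'\chi_i .$$
For a pair $\{i,j\}$ with signal $\xi$, require
$$|t_i-t_j|\le1-\xi,\qquad\phi_i=-\phi_j,\qquad|\phi_i|\le n'\xi .$$
Set $\phi_i=0$ for unpaired items. Impose (Eq) on $t$ and (Sum) on $t-\psi+\phi$.

The vector $t$ is constant on each component. Summing (Sum) over the keys of a component gives $\sum t_i=\sum\psi_i$ there. Hence, $t=1$ on components that contain an item with $\chi_i=1$, and $t=0$ on all others.

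These values are feasible. In a component of the first kind, choose one item with $\chi_i=1$ and set $\psi_i$ to the number of items in the component. Distribute this supply by a flow $\phi$ on a spanning tree of the graph whose nodes are the keys and whose edges are the linked pairs. No flow value exceeds $n'$.

We now find the largest key bit by bit, starting with the leading bit. Initially, all items are candidates. The next bit of the maximum is the disjunction, over the component, of the corresponding bits of the candidates. Candidates that disagree with it are discarded. There are $O(\log N)$ such steps, each of size $O(N\log N)$. □

### Appendix 2.2. Computing the Forest

For each node $v$, list its basins and ditches by nonincreasing depth, then its embankments by nonincreasing height, and finally the option of no action. The height $h_v$ is determined by the first option that applies. A circuit with $O(|\mathcal A_v|+1)$ gates gives signals $\xi_{v,i}$ that indicate this option. Thus, $h_v=\sum_ih_{v,i}\xi_{v,i}$ with constants $h_{v,i}$.

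Sort the distinct numbers among all $h_{v,i}+\tau_k$ in advance. The *name* $\nu_v$ is the concatenation of the rank of $h_v$ in this list and the index $v$, written in two binary fields of fixed lengths. The second field is long enough to hold $n+1$. Names have $\kappa=O(\log N)$ bits and are ordered like the nodes. Each bit is a sum of some of the $\xi_{v,i}$ and hence a signal. Comparing names gives the names of $\alpha(r)$ and $\omega(r)$ as signals. All of this has size $O(N\log N)$.

**Lemma 7** *A system of size $O(N\log^3N)$ provides, as signals, the name of $c(r)$ for every edge $r$ and the name of the node of every mark $m(v,k)$. It is feasible if $K$ is at least a fixed polynomial in $N$.*

*Proof* Let $G_t$ be the subgraph induced by the nodes with names less than $t$. Let $\mathrm{top}(u,t)$ be the highest node in the component of $u$ in $G_t$ if $\nu_u<t$, and let it be $u$ otherwise.

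We have to answer $O(N)$ queries of the form $\mathrm{top}(u,\eta)$. Indeed, $c(r)=\mathrm{top}(\omega(r),\nu_{\alpha(r)})$. The node of $m(v,k)$ is $\mathrm{top}(v,\eta)$, where $\eta$ consists of the rank of $h_v+\tau_k$ and the index $n+1$.

Let $\eta_j$ be $\eta$ with all but its $j$ leading bits set to zero. For each query, we compute $\pi_j:=\mathrm{top}(u,\eta_j)$ for $j=0,\dots,\kappa$. We have $\pi_0=u$, and $\pi_\kappa$ is the answer.

Consider the step from $j$ to $j+1$. For a multiple $t$ of $2^{\kappa-j}$, put $t':=t+2^{\kappa-j-1}$. Let $H_t$ be the graph on $V$ with an edge $\{\alpha(r),\mathrm{top}(\omega(r),t)\}$ for every arc $r$ with $t\le\nu_{\alpha(r)}<t'$.

The graph $G_{t'}$ arises from $G_t$ by adding the nodes with names in $[t,t')$ and their outgoing arcs. Contracting each component of $G_t$ into its highest node turns these arcs into the edges of $H_t$. Therefore, $\mathrm{top}(u,t')$ is the highest node in the component of $\mathrm{top}(u,t)$ in $H_t$. This also holds if $\nu_u\ge t'$, since $u$ is then isolated in $H_t$.

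One application of Lemma 6 handles all graphs $H_t$ together. Each query gets an item with key $(\eta_j,\nu_{\pi_j})$. The query of an arc $r$ gets a second item with key $(\eta_j,\nu_{\alpha(r)})$. Its two items form a pair, which is linked exactly if bit $j+1$ of $\eta=\nu_{\alpha(r)}$ is zero. The linked pairs with first key entry $t$ are then exactly the edges of $H_t$.

If bit $j+1$ of a query's bound $\eta$ is zero, then $\pi_{j+1}=\pi_j$. Otherwise, $\pi_{j+1}$ is read from the largest key in the component of its first item. There are $\kappa$ steps, each of size $O(N\log^2N)$. □

### Appendix 2.3. Plan-Dependent Matrices

Number the edges. For a non-root $c$, its *leading arc* $r_c$ is the first arc $r$ with $c(r)=c$. Comparing all pairs of edges with a common end gives the number of $r_{c(r)}$ for every $r$ as signals. This takes $O(N\log N)$ gates.

We consider matrices with $O(N)$ rows and columns, which carry fixed labels of $O(\log N)$ bits. Let $[i,j]$ denote the matrix with a single one in position $(i,j)$. A matrix is *switched* if it is a sum of $O(N)$ terms $\gamma\xi[i,j]$, where $\gamma$ is a constant with $|\gamma|\le(N\Gamma)^{O(1)}$, and $\xi$ and the bits of $i$ and $j$ are signals. The labels $i$ and $j$ need to be valid only if $\xi=1$.

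For example, $\Pi:=\sum_{r\text{ leading}}[\alpha(r),c(r)]$ is switched. It is nilpotent, and $L:=(\mathrm{Id}-\Pi)^{-1}$ satisfies $(Lt)_v=\sum_{u\in S_v}t_u$. A matrix is *composite* if it is obtained from switched matrices and $L$ by a bounded number of sums, products, and transpositions.

**Lemma 8** *For a composite matrix $C$, the relation $t'=Ct$ can be imposed with size $O(N\log^2N)$. The constraints can be satisfied if $K\ge(1+\|t\|_\infty)(N\Gamma)^{c_0}$ for a sufficiently large constant $c_0$.*

*Proof* Let $C$ be switched. Create an item with key $j$ and entry $t_j$ for every column $j$. For every term $\gamma\xi[i,j]$, create an item with key $j$ whose entry is a new variable $\phi$. Then (Eq) forces $\xi\phi=\xi t_j$.

In a second family, create an item with key $i$ and entry $\gamma\xi\phi$ for every term, and an item with key $i$ and entry $-t'_i$ for every row $i$. Then (Sum) forces $t'=Ct$.

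Transposes of switched matrices are switched. The relation $t'=Lt$ is equivalent to $t'=t+\Pi t'$, and $L^\top$ is handled in the same way. Sums and products need a bounded number of intermediate vectors, each of which has norm at most $\|t\|_\infty(N\Gamma)^{O(1)}$. □

We now fix the padding of the LP. The variable $\lambda_c$ and its Constraint (2) are labeled by $c$. The variable $b_{cd}$ and its Constraint (3) are labeled by $(p(c),r_c,r_d)$. We provide such a row and column for every node, and for every node together with an ordered pair of distinct edges at it. Those not used by the plan are zero. A mark is labeled by the node $v$ for which it was introduced and by its type.

**Lemma 9** *The matrix $\hat M:=(M\mid-f)$ is composite, and so is the matrix that maps $\hat\theta:=(\theta,1)$ to $(I_v)_{v\in V}$.*

*Proof* No arc leaves a pre-sink, and the contributions of arcs inside it cancel. Hence,
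$$I=L(q+\Delta\lambda),\qquad\Delta:=\sum_r\rho_r\big([\omega(r),c(r)]-[\alpha(r),c(r)]\big).$$
This proves the second claim.

Let $Z_0$ and $Z_1$ have the entries $1$ and $\ell$, respectively, in position $(m,u)$ for each mark $m=(u,\ell)$. The vector of the volumes $\mathrm{vol}_u(\ell)$ of all marks is
$$\mathrm{vol}=Z_1La-Z_0L\,\mathrm{diag}(a)\,h .$$
It includes all capacities. The matrices $Z_0$ and $\mathrm{diag}(a)$ and the columns $a$, $q$, and $h$ are switched.

The matrix $Z_1$ is switched as well. For the marks $(v,h_v)$ and $m(v,k)$, use one term per height option of $v$. For the mark $(c,h_{p(c)})$, use one term with constant $\bar h$. In addition, use a term with constant $h_{v,i}-\bar h$ for each node $v$, each edge $r$ at $v$, and each option $i$. This term is placed at the mark $(c(r),h_{p(c(r))})$ and the column $c(r)$. It is switched on if $\alpha(r)=v$, the arc $r$ is leading, and $\xi_{v,i}=1$. By the definition of $N$, there are $O(N)$ terms.

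The entries of $\hat M\hat\theta$ are the slacks of (2), (3), and (4), namely
$$\sum_{r\in\delta^+(v)}\rho_r\lambda_c-\sum_{r\in\delta^-(v)}\rho_r\lambda_{c(r)}-q_v-\sum_{d\in F(v)\setminus\{c\}}b_{cd},$$
$$b_{cd}-I_d+\mathrm{cap}_d+\sum_{r:\,c(r)=d}\rho_r(\lambda_d-\lambda_c),\qquad\text{and}\qquad e_m-I_u+\mathrm{vol}_u(\ell).$$
Each summand is a constant times one entry of $\hat\theta$, $I$, or $\mathrm{vol}$. Assign it to the pair $(r_c,r)$, $(r_c,r_d)$, or $(r_c,r_c)$ of edges at $v$, or to the mark $m$, as appropriate.

Each pair at $v$ and each mark has a bounded number of possible summands, and their constants do not depend on the plan. Whether a summand occurs, and its row and column labels, are computed from the available signals with $O(\log N)$ gates. Thus, the map $\hat\theta\mapsto\hat M\hat\theta$ has the form $C_0\hat\theta+C_1I+C_2\,\mathrm{vol}$ with switched matrices $C_0,C_1,C_2$. Placing all constant vectors in the last column shows that $\hat M$ is composite. □

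*Proof of Proposition 2* We have $\hat M\hat\theta=M\theta-f$ and $\hat M^\top y=(M^\top y,-f^\top y)$. So Lemmas 8 and 9 express (5). Constraint (6) is linear, and (7) reads $L\,\mathrm{diag}(a)\,w\ge I-o$. With the switched matrix
$$C:=\sum_{r\text{ leading}}\big([c(r),c(r)]-[c(r),\alpha(r)]\big)$$
and $z=(z_v)_{v\in V}$, Constraint (8) reads $|C(h+w)|\le4\Gamma\,\Pi^\top(\mathbf 1-z)$. The rows of roots are zero on both sides.

This uses Lemma 7 once and Lemma 8 a bounded number of times, so the size is $O(N\log^3N)$. Choose $K:=K_0(N\Gamma)^{c_1}$ for a sufficiently large absolute constant $c_1$. Then all blocks can be satisfied for every solution of (5)–(8) with entries at most $K_0$. □

## Appendix 3. Proof of Validity of the Mixed-Integer Programming Formulation

We again fix a plan $D$. The values $I_u$ refer to the optimal solution of its LP.

### Appendix 3.1. Characterization of the Dual Solutions

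**Lemma 10** *In every solution of (5), $\theta$ is the optimal solution of the LP. For each mark $m=(u,\ell)$, it holds that $z_m\in[0,1]$, with $z_m=1$ if $I_u>\mathrm{vol}_u(\ell)$ and $z_m=0$ if $I_u<\mathrm{vol}_u(\ell)$.*

*Proof* By weak duality, $\theta$ and $y$ are optimal. The variable $e_m$ occurs only in its own Constraint (4), so its dual constraint is $z_m\le1$. If $I_u>\mathrm{vol}_u(\ell)$, then $e_m>0$. If $I_u<\mathrm{vol}_u(\ell)$, then (4) is slack. Complementary slackness gives both claims. □

**Lemma 11** *There is a solution of (5) with entries at most $(N\Gamma)^{O(1)}$ in which $z_m=0$ for all marks $m=(u,\ell)$ with $I_u\le\mathrm{vol}_u(\ell)$.*

*Proof* Delete these marks and the padding. By Lemma 1, the optimal value does not change. Take an optimal dual solution of the smaller LP and extend it by zeros. Together with the optimal $\theta$, it solves (5).

For the bound on $\theta$, note that $1/\Gamma\le\sigma_c\le n\Gamma$ and $Q\le n\Gamma$. Lemma 2(a) gives $\sigma_c\lambda_c\le Q$, $b_{cd}\le Q+\sigma_d\lambda_c$, and $e_m\le Q$.

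To bound $y$, we construct a small vector $\bar\theta\ge0$ with $M\bar\theta=\mathbf 1$ on all rows other than the padding. Let $\bar g,\bar P,\bar I$ denote $g,P,I$ evaluated at $\bar\lambda$ with $q=0$. From the roots downwards, define for distinct $c,d\in F(v)$
$$\sigma_c\bar\lambda_c:=\bar g_v+\sum_{d'\in F(v)\setminus\{c\}}\bar P_{d'}+|F(v)|,\qquad\bar b_{cd}:=\bar P_d+\sigma_d\bar\lambda_c+1 .$$
Put $\bar e_m:=\bar I_u+1$ for $m=(u,\ell)$. Substitution shows that the linear part of each of the slacks of (2)–(4) equals one.

By (1), we have $\bar I_c=\bar I_v+|F(v)|$, and $\bar I$ vanishes at roots. Hence, $\bar I_v\le n$ for all $v$, and all entries of $\bar\theta$ are at most $(N\Gamma)^{O(1)}$. Since $y$ vanishes on the padding and $M^\top y\le\mathbf 1$, we obtain
$$\mathbf 1^\top y=y^\top M\bar\theta\le\mathbf 1^\top\bar\theta\le(N\Gamma)^{O(1)}. \qquad\square$$

### Appendix 3.2. Proof of Equal Water Levels

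**Lemma 12** *For every solution of (5), the vector $w^D$ is the unique solution of (6)–(8).*

*Proof* By Lemma 4, the right-hand side of (7) is $X_v$. Exchanging the order of summation in Proposition 1 gives
$$\sum_{u\in S_v}a_uw^D_u=X_v+a(S_v)\,w^D_{p(v)}, \tag{14}$$
where the last term is omitted for roots. Since $w^D\ge0$, this proves (7). Summing over the roots proves (6).

For $c\in F(v)$, Proposition 1 also gives
$$(h_v+w^D_v)-(h_c+w^D_c)=h_v-h_c-\frac{s_c}{a(S_c)}\in[0,4\Gamma].$$
If $I_v\ge\mathrm{thr}_v$, then $I_c\ge\mathrm{cap}_c$ by Lemma 2(b), and this difference is zero. Otherwise, $z_v=0$ by Lemma 10. So $w^D$ satisfies (8).

For uniqueness, let $T$ be the set of nodes $v$ with $I_v>\mathrm{thr}_v$ that have no proper ancestor with this property. The pre-sinks $S_v$ with $v\in T$ are disjoint. By Proposition 1, $w^D$ vanishes outside their union, and in particular at $p(v)$ for every non-root $v\in T$. Thus, (14) and (6) give $\sum_{v\in T}X_v=Q$.

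Now let $w$ be any solution of (6)–(8). By (7), the pre-sinks $S_v$ with $v\in T$ together hold at least the volume $Q$. By (6), $w$ therefore vanishes outside them, and each of them holds exactly $X_v$.

By Lemma 2(b), every node $u$ in such a pre-sink has $I_u>\mathrm{thr}_u$, so $z_u=1$ by Lemma 10. Constraint (8) then forces $h+w$ to be constant on $S_v$. Since $a(S_v)>0$, the volume $X_v$ determines this constant. Hence, the solution is unique. □

We can now prove the main theorem.

*Proof of Theorem 1* Choose $K_0=(N\Gamma)^{O(1)}$ to be at least the bound of Lemma 11 and at least $Q\Gamma$, which bounds every $w^D_v$. This choice does not depend on the plan. The claims about the construction follow from Proposition 2.

Consider a feasible solution that takes the actions in $D$. The budget and cooperation constraints imply that $D$ is admissible. By Proposition 2, the solution satisfies (5)–(8), so Lemma 12 gives $w=w^D$. This proves (b). By Corollary 1, Lemma 10, and (9), we have $\zeta_{\beta,k}\ge1$ whenever $w^D_v>\tau_k$ for some $v\in V_\beta$. The objective value is therefore at least the total damage under $D$.

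Conversely, let $D$ be admissible. Take $(\theta,y)$ from Lemma 11 and set $w:=w^D$. By Lemma 12 and Proposition 2, these values extend to a solution of the linear system. By Corollary 1 and Lemmas 10 and 11, the value $z_{m(v,k)}$ is one if $w^D_v>\tau_k$ and zero otherwise. Choosing each $\zeta_{\beta,k}$ and each property variable as small as possible gives a feasible solution whose objective value is the total damage under $D$. This proves (a) and (c).

The last claim is an instance of the midpoint argument of [16]. Suppose that there are fewer than $|\mathcal A|$ integer variables, and choose one feasible solution for each of the $2^{|\mathcal A|}$ plans. Two of them agree modulo 2 in all integer variables. Their midpoint is feasible, but it does not project onto a binary vector, which is a contradiction. □
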